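# How fast can PageRank converge under graph subsampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

Node labeling on a large graph reduces to a PageRank linear system, and Huang et al. (2025) proposed solving it while dropping messages at random. We determine the best linear rate this allows, for synchronous message passing on simple unweighted graphs with $n$ nodes and teleportation parameter $\alpha$. If nodes sample a constant number of neighbors uniformly, no algorithm has a worst-case mean-square rate better than $O(\alpha)$. We give a sampling rule, computed from degrees, that uses at most $n/2$ edges per round in expectation, and a method with rate $\Omega(\sqrt\alpha)$ under it. This rate is optimal even when nothing is dropped. It holds in expectation with bounded variance. It holds in mean square, with a prefactor polynomial in $n/\alpha$, if an $O(\sqrt\alpha)$ fraction of the rounds use all edges. Under the same sampling, momentum methods with constant coefficients shared by all nodes lose a factor $\log(1/\alpha)$, which is tight, and they lose a power of $\alpha$ if their memory is bounded.

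## 1 Introduction

Labels on a large graph are often predicted by solving a PageRank system through message passing. Each round costs one message per edge, which is expensive when the graph has high-degree nodes, or *influencers*. Huang et al. (2025) let each node send only about $q$ messages, chosen at random and reweighted to be unbiased, and limit the resulting drift by a *dual correction* of the residual. They state an $O(1/T)$ rate up to a noise floor, and a linear rate in expectation with exponent proportional to $\alpha$. They also ask whether degree can stand in for resistive distance, the sampling weight that spectral theory recommends but that is costly to compute.

When all messages are delivered, Chebyshev iteration improves the exponent from $\alpha$ to $\sqrt\alpha$. We ask whether this improvement survives subsampling. It fails under uniform and influencer sampling. It survives if both the sampler and the content of each message are chosen from the degrees.

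**Contributions.** All results concern synchronous rounds on simple unweighted graphs. For constant $q$, they are as follows.

- **Limits of existing samplers** (Theorem 3.1). Without rounds that use all edges, every algorithm needs $\Omega(d_{\max})$ rounds for constant accuracy under influencer sampling, and $\Omega(1/\alpha)$ rounds under uniform two-way sampling, in the worst case.
- **The optimal rate** (Theorem 4.1). A new sampler and method reach relative error $\varepsilon$ in $O(\alpha^{-1/2}\log\frac{n}{\alpha\varepsilon})$ rounds, of which an expected $O(\log\frac{n}{\alpha\varepsilon})$ use all edges. Each node keeps $O(\log\frac1\alpha)$ working numbers.
- **A bound free of size and degree** (Theorem 4.2). A variant that never uses all edges has an $O(1/T)$ rate with no noise floor. It reaches constant accuracy in $O(\alpha^{-1/2}\log\frac1\alpha)$ rounds.
- **Limits of momentum** (Theorem 4.3). Methods with $k$ registers and shared constant coefficients have rate $O_k(\alpha^{k/(2k-1)})$, so Nesterov-type methods stop at $\alpha^{2/3}$. With $k$ unrestricted, their best rate is $\Theta(\sqrt\alpha/\log\frac1\alpha)$.

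### 1.1 Related works

**Node labeling and local methods.** Huang et al. build on the push method of Andersen et al. (2006) and its use in online labeling by Zhou et al. (2023). Faster local PageRank algorithms are given by Zhou (2026) and Cui et al. (2026). That line of work counts sequential operations from a seed node, whereas we count rounds for a general right-hand side.

**Subsampling and acceleration.** Resistive distances yield spectral sparsifiers (Spielman & Srivastava, 2008). They also yield fully accelerated stochastic gradient methods (Jain et al., 2018; Agarwal et al., 2020). The closest result for prescribed edge probabilities is the accelerated gossip of Even et al. (2021), whose rate deteriorates with the largest effective resistance of an edge. Our method neither computes resistances nor pays for them. Censor-Hillel et al. (2012) simulate full message passing with one call per node per round, but they allow messages of unbounded length.

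**Momentum with memory.** Several momentum buffers were used by Lucas et al. (2019). Yarotsky & Velikanov (2024) and Yarotsky (2025) analyze stationary methods with memory through rational transfer functions, and the latter accelerates them on power-law spectra using many time scales. We use that formalism, and our flat variant is in the same spirit. Limits of stochastic methods with one momentum buffer are studied by Kidambi et al. (2018) and Morwani et al. (2026).

**Tools.** We use the mean-square small-gain principle (see Bamieh & Filo, 2020), Kramers–Kronig sum rules, and the random snapshots of Kovalev et al. (2020). The conformal map in Appendix C comes from the gain-margin problem (Tannenbaum, 1980).

## 2 Node labeling by message passing

**Notation.** The graph is simple, undirected and unweighted, with $n$ nodes, $m$ edges and degrees $d_u\ge1$. Put $\chi_u=\mathbf e_u/\sqrt{d_u}$, and $a_e=\chi_u-\chi_v$ for an edge $e=uv$. The normalized Laplacian is
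$$L=I-D^{-1/2}AD^{-1/2}=\sum_e a_ea_e^T .$$
We write $\|x\|_Q^2=x^TQx$. Constants $c,C>0$ are absolute, while $c_k,C_k$ depend only on $k$.

**The linear system.** After rescaling, the system (PPR-symm) of Huang et al. for a label vector $y$ reads
$$Qx^*=b,\qquad Q=\mu I+L,\qquad b=\mu y,\qquad \mu=\frac{2\alpha}{1-\alpha}.$$
Throughout, $0<\mu\le1/16$ and $q\ge1$. Since $\|x^*\|_Q^2\le\mu\|y\|^2$,
$$\frac{\|x-x^*\|^2}{\|y\|^2}\le\frac{\|x-x^*\|_Q^2}{\|x^*\|_Q^2}.\tag{1}$$
Theorem 3.1 bounds the left side from below, and our convergence results bound the right side from above.

**Rounds.** In each round, each edge $e$ is *live* independently with probability $p_e$. Messages travel one hop, along live edges only. A *full exchange* is a round that uses every edge.

An iteration **has rate $\gamma\in(0,1)$** on a graph if, for every $b$,
$$\|\mathbb Ex_t-x^*\|=O((1-\gamma)^t)\qquad\text{and}\qquad\sup_t\mathbb E\|x_t\|^2<\infty .$$
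The second condition is essential, because unbiased subsampling never changes the mean of a linear iteration.

## 3 Sampling around influencers

### 3.1 Limits of influencer and uniform sampling

Under influencer sampling, a node $u$ reaches a given neighbor with probability at most $q/d_u$. A more generous rule lets each node call $q$ uniform neighbors, who also reply. It has $p_{uv}\le2q/\min(d_u,d_v)$.

**Theorem 3.1 (Lower bounds for all algorithms).** *Let every node know the graph and its own entry of $y$, with no limit on memory or message length. For every algorithm and $T\ge1$, there are a graph and a unit vector $y$ for which the output $\hat x$ after $T$ rounds has $\mathbb E\|\hat x-x^*\|^2$ at least*

*(a) $c\exp(-C\sqrt\mu\,T)$, even if every round is a full exchange;*

*(b) $c\exp(-C(q\mu+\sqrt{q\delta\mu})\,T)$, if $p_{uv}\le2q/\min(d_u,d_v)$ and each round is independently made a full exchange with probability $\delta\in[0,1]$;*

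*(c) $1/10$, under influencer sampling without full exchanges.*

*The graphs in (a) and (b) have size polynomial in $T/\mu$. The graph in (c) is a star with $\lceil2qT\rceil$ leaves.*

Part (a) is the classical locality bound (compare Scaman et al., 2017). For constant $q$, part (b) limits uniform sampling to exponent $\mu$, or to $\mu^{3/4}$ when $\delta\asymp\sqrt\mu$. The obstruction is an edge between two influencers, which both of them overlook among their many leaves.

### 3.2 Clipped degrees and resistive distance

This suggests that influencers should favor each other. Define
$$s_u=\sum_{v\sim u}\min(d_u,d_v),\qquad p_{uv}=\min\Big\{1,\ \frac q2\min(d_u,d_v)\Big(\frac1{s_u}+\frac1{s_v}\Big)\Big\}.\tag{2}$$
Each node accounts for at most $q/2$ live edges in expectation, so $\sum_ep_e\le qn/2$. On a $d$-regular graph, $p_e=\min(1,q/d)$, as in Huang et al.

Put $s_e=\min(s_u,s_v)$. Since $s_e\le\min(d_u,d_v)^2$, the variance of the reweighted edge satisfies
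$$\sigma_e^2:=1/p_e-1\le2\sqrt{s_e}/q .\tag{3}$$

Degrees cannot approximate resistive distances. Let the *dumbbell* $\mathcal B_d$ consist of two copies of $K_{d+1}$, each missing one edge, whose four deficient nodes are matched across by two *bridges*. It is $d$-regular, yet its edge resistances range from $\Theta(1/d)$ to $\Theta(1)$.

Degrees do locate the spectral scales at which an edge can matter. Let
$$\mathcal K=\{2^{-j}:\ j\ge0,\ 2^{-j}\ge\sqrt\mu\}.$$
For $e=uv$, let $\mathcal K_e$ be the list of the four numbers
$$1/\sqrt{s_u},\qquad\sqrt{s_u}/d_u,\qquad1/\sqrt{s_v},\qquad\sqrt{s_v}/d_v,$$
each rounded up to an element of $\mathcal K$.

**Lemma 3.2 (Four scales per edge).** *For $\lambda\ge0$, the regularized resistance $R_e(\lambda)=a_e^T(\lambda I+Q)^{-1}a_e$ is at most $1$, and*
$$R_e(\lambda)\le\frac4{\sqrt{s_e}}\sum_{\kappa\in\mathcal K_e}\min\Big(\frac1\kappa,\frac\kappa\lambda\Big).$$

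## 4 Accelerated PageRank with online subsampling

The method is a heavy-ball iteration in which nodes send extrapolated values. The extrapolation damps oscillations at chosen time scales, and each edge chooses its own.

Give each edge a probability vector $W_e$ on $\mathcal K$, in one of two ways.

- **Tuned weights** put $1/4$ on each entry of the list $\mathcal K_e$. Set $K=4$.
- **Flat weights** are uniform on $\mathcal K$. Set $K=|\mathcal K|\asymp\log(1/\mu)$.

For a small absolute constant $\eta_0\le1/4$, let
$$\eta=\eta_0\min(1,q/K),\qquad\gamma=\eta\sqrt\mu/4,\qquad r=1-\gamma .$$

> **Algorithm 1.** Start with $x_0=x_{-1}=\bar x=0$, and $m_0^\kappa=0$ for $\kappa\in\mathcal K$. In round $t=0,1,\dots$:
>
> 1. Write $x_t^e=2x_t-\sum_\kappa W_e(\kappa)m_t^\kappa$. Write $x_t^\circ$ for the same expression with flat weights.
> 2. Draw live edges by (2), and form
> $$g_t=\mu x_t^\circ-b+L\bar x+\sum_{e\text{ live}}p_e^{-1}a_ea_e^T(x_t^e-\bar x).$$
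> 3. Set $x_{t+1}=x_t+r^2(x_t-x_{t-1})-\eta^2g_t$ and $m_{t+1}^\kappa=(1-\eta\kappa)m_t^\kappa+\eta\kappa x_t$.
> 4. *(Optional dual correction.)* With probability $4\gamma$, using a shared coin, set $\bar x\leftarrow x_t$ and recompute $L\bar x$ by a full exchange.

Only the two endpoint entries of $x_t^e$ are ever formed, so a live edge carries $O(1)$ numbers. Apart from static data about its neighbors, a node stores $O(\log(1/\mu))$ numbers.

### 4.1 Analysis

The proofs are in Appendix B.

**Theorem 4.1 (Optimal linear rate).** *On every simple unweighted graph, with either choice of weights:*

*(a) Without dual correction, Algorithm 1 has rate $\gamma$.*

*(b) With dual correction,*
$$\mathbb E\|x_T-x^*\|_Q^2\le Cn^2\gamma^{-1}e^{-\gamma T}\|x^*\|_Q^2 .$$

*With tuned weights, $\gamma\ge c\sqrt\mu$ already for $q=1$.*

By Theorem 3.1(a), this exponent is optimal up to a constant factor. By Theorem 3.1(b), no algorithm attains it under uniform sampling with constant $q$ and the same frequency of corrections. For $q=1$, the expected number of messages needed for accuracy $\varepsilon$ is $O((m+n/\sqrt\mu)\log\frac n{\mu\varepsilon})$, compared with $O((m/\sqrt\mu)\log\frac1\varepsilon)$ for Chebyshev iteration.

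**Theorem 4.2 ($1/T$ rate, free of size and degree).** *With flat weights and no dual correction, $\gamma\asymp\sqrt\mu\min(1,q/\log\frac1\mu)$. On every simple unweighted graph, the average $\hat x_T=\frac1T\sum_{t<T}x_t$ satisfies*
$$\mathbb E\|\hat x_T-x^*\|_Q^2\le C\Big(\frac1{\gamma^2T^2}+\frac1{q\sqrt\mu\,T}\Big)\|x^*\|_Q^2 .$$

### 4.2 Limits of momentum

A *$k$-register momentum method* keeps a state $\zeta_t(u)\in\mathbb R^k$ at each node, starting from zero, and iterates
$$x_t(u)=f_{\rm out}^T\zeta_t(u),\qquad g_t=\mu x_t-b+\sum_{e\text{ live}}p_e^{-1}a_ea_e^Tx_t,\qquad\zeta_{t+1}(u)=F\zeta_t(u)-g_t(u)f_{\rm in}.$$
The real coefficients $(F,f_{\rm in},f_{\rm out})$ may depend on $\mu$ and $q$, but are shared by all nodes and rounds. Gradient descent has $k=1$. Heavy ball, Nesterov's method and the method of Jain et al. have $k=2$, with $x_t$ the point at which the gradient is evaluated.

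**Theorem 4.3 (Memory versus rate).** *Suppose a $k$-register momentum method has rate $\gamma$ on all cycles and dumbbells, with $p_e=\min(1,q/d)$ in degree $d$. Then*
$$\frac1\gamma\ge\frac c{\sqrt\mu}\Big(1+\frac{\log(1/\mu)}q\Big)\qquad\text{and}\qquad\frac1\gamma\ge c_k\big(q^{2k-2}\mu^k\big)^{-1/(2k-1)} .$$
*If $(k,\mu,q,\gamma)$ violates either bound, there is a single finite graph, with regular components, on which no $k$-register momentum method has rate $\gamma$.*

With flat weights and no correction, Algorithm 1 is a momentum method with iterate $x_t^\circ$, which inherits rate $\gamma$ from $x_t$. So the first bound is tight. With tuned weights and constant $q$, Algorithm 1 is faster than the whole class by a factor of order $\log(1/\mu)$.

## 5 Applications

### 5.1 Node labeling

Let $y\in\{-1,0,1\}^n$ hold the revealed labels, and take $q=1$. By Theorem 4.2 and (1),
$$T=O\big(\mu^{-1/2}(\varepsilon^{-1}\log(1/\mu)+\varepsilon^{-2})\big)$$
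rounds give $\mathbb E\|\hat x_T-x^*\|^2\le\varepsilon^2n$. Among nodes with margin $|x_u^*|\ge\theta$, at most $\varepsilon^2n/\theta^2$ in expectation receive a different label than under the exact solve.

### 5.2 Gossip averaging

In gossip averaging (Boyd et al., 2006), no full exchange is needed.

**Corollary 5.1.** *Let the graph be simple, unweighted and connected, with $\lambda_2(L)\ge\mu$. Run Algorithm 1 with tuned weights, $q=1$, no correction, and $g_t=\sum_{e\text{ live}}p_e^{-1}a_ea_e^Tx_t^e$. Start from $x_{-1}=m_0^\kappa=x_0$, with $x_0$ arbitrary. If $x^*$ is the projection of $x_0$ on $\ker L$, then*
$$\mathbb E\|x_T-x^*\|^2\le Cn^2\mu^{-3/2}e^{-c\sqrt\mu\,T}\|x_0-x^*\|^2 .$$

Taking $x_0=D^{1/2}f$ computes the degree-weighted mean of $f$. On regular graphs, this is ordinary averaging with uniformly sampled edges. On $\mathcal B_d$, the exponent per $n$ edge activations is $\Theta(1/d)$. Theorem 5 of Even et al. (2021) gives $\Theta(d^{-3/2})$ there, with a constant prefactor and in an asynchronous model.

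## 6 Discussion

**The role of influencers.** Degrees suffice to choose the sampling probabilities, although they do not approximate resistances. Rule (2) limits the calls that an influencer initiates and directs them toward other influencers. It does not limit the calls that an influencer answers, and Theorem 3.1(c) shows the cost of doing so.

**The remaining logarithm.** For constant accuracy with no dependence on $n$, Theorems 3.1(a) and 4.2 match when $q\ge\log(1/\mu)$. At $q=1$ they differ by a factor $\log(1/\mu)$. We do not know whether the exponent of the tuned method can be obtained without its polynomial prefactor.

**Scope.** Every node works in every round, so our upper bounds do not give a sublinear single-seed algorithm. Lemma 3.2 uses unit weights and the absence of parallel edges. Theorem 4.3 does not cover time-varying coefficients.

## A Proofs from Section 3

**Proof of Theorem 3.1.** Compare the inputs $y$ and $-y$, with the same live edges and coins. A node not reached by a chain of messages from the support of $y$ gives the same output for both. Its squared error, averaged over the two signs, is at least $(x_u^*)^2$.

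For (a) and (b), let $2\le d\le1/\mu$ and $\ell=\lceil(\mu d)^{-1/2}\rceil$. Take a cycle of $8T+3\ell$ hubs, each with $d-2$ leaves. Let $y$ equal $\ell^{-1/2}$ on an arc of $\ell$ hubs and vanish elsewhere. Eliminating the leaves gives
$$(2+\Xi)x_i^*-x_{i-1}^*-x_{i+1}^*=\mu d\,y_i,\qquad\Xi=\mu d+\frac{\mu(d-2)}{1+\mu}\in[\mu d,2\mu d].$$
Define $\vartheta>0$ by $2\cosh\vartheta=2+\Xi$, so that $\vartheta\asymp\sqrt{\mu d}\asymp1/\ell$. The Green function on the cycle is the periodization of $e^{-\vartheta|i|}/(2\sinh\vartheta)$. Hence the hub $i$ steps beyond the arc has $x_i^*\ge c\ell^{-1/2}e^{-\vartheta i}$.

Suppose each cycle edge is usable with probability at most $p\le1$ per round. The reached hubs form an arc, which grows by at most $2pT$ in expectation. With probability at least $1/2$ it grows by at most $4pT$, and then the $\ell$ hubs with $4pT<i\le4pT+\ell$ are unreached. The expected error is therefore at least $ce^{-8\vartheta pT}$.

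For (a), take $d=2$ and $p=1$. For (b), take $d=\lfloor\min(1/\mu,2q/\delta)\rfloor$ and $p=\min(1,4q/d)$. Then $\vartheta p\le Cq\sqrt{\mu/d}\le C(q\mu+\sqrt{q\delta\mu})$.

For (c), let $y$ be the indicator of the center of a star with $d=\lceil2qT\rceil$ leaves. Each leaf has $(x_u^*)^2=1/((2+\mu)^2d)\ge1/(5d)$, and it is unreached with probability at least $1/2$. ∎

**Proof of Lemma 3.2.** Put $\lambda'=\lambda+\mu$. If $\chi=\sum_ef_ea_e+\rho$, then Cauchy–Schwarz gives $(\chi^Tx)^2\le(\|f\|^2+\|\rho\|^2/\lambda')\,x^T(\lambda'I+L)x$ for all $x$. Equivalently,
$$\chi^T(\lambda'I+L)^{-1}\chi\le\|f\|^2+\|\rho\|^2/\lambda' .$$
In particular, $R_e(\lambda)\le1$, and $G_u:=\chi_u^T(\lambda'I+L)^{-1}\chi_u\le1/(\lambda'd_u)$.

The numbers $f_v=\min(d_u,d_v)/s_u$, for $v\sim u$, sum to one. Thus
$$\chi_u=\sum_{v\sim u}f_v(\chi_u-\chi_v)+\sum_{v\sim u}f_v\chi_v .$$
We have $\sum f_v^2\le d_u/s_u$. Since the neighbors are distinct, the last sum has squared norm $\sum f_v^2/d_v\le1/s_u$. So $G_u\le d_u/s_u+1/(\lambda's_u)$. Combining these bounds with $R_e(\lambda)\le\min(1,2G_u+2G_v)$ gives
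$$R_e(\lambda)\le2\sum_{u\in e}\Big[\min\Big(1,\frac1{\lambda's_u}\Big)+\min\Big(\frac{d_u}{s_u},\frac1{\lambda'd_u}\Big)\Big].$$

The two minima equal $s_u^{-1/2}\min(1/\kappa,\kappa/\lambda')$ at $\kappa=1/\sqrt{s_u}$ and at $\kappa=\sqrt{s_u}/d_u$. This expression increases with $\kappa$ up to $\sqrt{\lambda'}\ge\sqrt\mu$. Rounding $\kappa$ up into $\mathcal K$ therefore decreases it by at most a factor of two. Finally, use $\lambda'\ge\lambda$ and $s_u\ge s_e$. ∎

## B Convergence results (Sections 4.1 and 5)

The constants in Lemmas B.1 and B.2 do not depend on $\eta_0$. We repeatedly use $\eta\kappa\ge4\gamma$ for $\kappa\in\mathcal K$, as well as $r\ge1/2$ and $Q\preceq3I$.

### B.1 The transfer function

Define
$$\phi_e(z)=2-\sum_\kappa\frac{W_e(\kappa)\,\eta\kappa}{z-1+\eta\kappa},$$
and define $\phi_\circ$ in the same way with flat weights. Let
$$M(z)=\frac1{\eta^2}\Big(\frac{(z-r)^2}z-\gamma^2\Big)I+\mu\phi_\circ(z)I+\sum_e\phi_e(z)a_ea_e^T,\qquad H(z)=M(z)^{-1}=\sum_{t\ge1}h_tz^{-t}.$$
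The matrices $h_t$ are real and symmetric, and $M(1)=Q$.

Let $\bar x_t$ be the snapshot used in round $t$, and put $u_{e,t}=a_e^T(x_t^e-\bar x_t)$. The sampling noise in $g_t$ is
$$n_t=\sum_e\big(\mathbf 1[e\text{ live}]/p_e-1\big)u_{e,t}\,a_e .$$
Taking generating functions in Algorithm 1 gives $x_t=\sum_{s<t}h_{t-s}(b-n_s)$. The noise terms are conditionally centered and mutually orthogonal. Hence $\mathbb Ex_t=\sum_{s\le t}h_sb$, and for every vector $a$,
$$\operatorname{Var}(a^Tx_t)=\sum_{s<t}\sum_f\sigma_f^2\,(a^Th_{t-s}a_f)^2\,\mathbb Eu_{f,s}^2 .\tag{4}$$

For $\omega\in(0,\pi)$, put
$$J(\omega)=-\operatorname{Im}H(re^{i\omega}),\qquad d\nu=\frac{2J(\omega)}{\pi\sin\omega}\,d\omega,\qquad v=\sin^2\frac\omega2,\qquad w=\frac{4v}{\eta^2}.$$

**Lemma B.1 (Sum rule).** *The function $H$ is holomorphic on a neighborhood of $|z|\ge r$, and $J\succeq0$. For $\lambda\ge0$,*
$$\int\frac w{\lambda+w}\,d\nu\preceq6(\lambda I+Q)^{-1}.\tag{5}$$
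*Moreover,*
$$\|Q^{1/2}h_tQ^{1/2}\|\le6r^t,\qquad\Big\|I-Q^{1/2}\sum_{s\le t}h_s\,Q^{1/2}\Big\|\le6r^t .\tag{6}$$

*Proof.* Let $|z|\ge r$. Then $|z-1+\eta\kappa|\ge\frac34\eta\kappa$, so $|\phi-2|\le4/3$ for each of the filters $\phi$. Put $\tau=(z-r)^2/(4rz)$. There are three cases.

- If $\operatorname{Im}z>0$, then $\operatorname{Im}(z+r^2/z)\ge0$ and every $\operatorname{Im}\phi>0$. So $\operatorname{Im}M\succ0$. The lower half-plane is symmetric.
- If $z\ge r$, put $\lambda=4\tau/\eta^2$. Then $M\succeq(r\lambda-\mu/16)I+\frac23Q\succeq\frac12(\lambda I+Q)$.
- If $z\le-r$, then $M\preceq(-2\eta^{-2}+12)I\preceq-\eta^{-2}I$.

Thus $M$ is invertible throughout, and $J=H^*(\operatorname{Im}M)H\succeq0$.

Fourier inversion of $J=\sum_th_tr^{-t}\sin t\omega$ gives
$$h_t=\int r^t\sin(t\omega)\sin\omega\,d\nu .\tag{7}$$
Summing against $z^{-t}$ gives $H(z)=\int\frac{v(1-v)}{\tau+v}\,d\nu$ for real $z$ with $|z|>r$. By bounded convergence, this also holds at $z=\pm r$. For $z\ge r$, it follows that
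$$\int\frac w{\lambda+w}\,d\nu=\frac{H(z)-H(-r)}{1+\tau}\preceq2(\lambda I+Q)^{-1}+\frac4{4\eta^{-2}+\lambda}\,I\preceq6(\lambda I+Q)^{-1}.$$
As $z$ ranges over $[r,\infty)$, $\lambda$ ranges over $[0,\infty)$. This proves (5).

At $\lambda=0$, (5) says that $\nu$ has total mass at most $6Q^{-1}$. With (7), this gives the first bound in (6). For the second, write $z=re^{i\omega}$ and sum (7):
$$Q^{-1}-\sum_{s\le t}h_s=\sum_{s>t}h_s=\int\operatorname{Im}\Big(\frac{z^{t+1}}{1-z}\Big)\sin\omega\,d\nu .$$
The scalar integrand has modulus at most $r^t$, because $|1-z|\ge r\sin\omega$. ∎

### B.2 The noise gain

Let $N_{ef}=\sum_tr^{-2t}(a_e^Th_ta_f)^2$. This symmetric matrix measures how noise on one edge excites another.

**Lemma B.2.** *The matrix $(\sigma_e\sigma_fN_{ef})$ has operator norm at most $C\eta_0$. With flat weights, also $\sigma_f^2\sum_eN_{ef}\le C\eta_0$ for every $f$.*

*Proof.* Put $\theta_e(\omega)=\operatorname{Im}\phi_e(re^{i\omega})>0$ and $H_{ef}=a_e^TH(re^{i\omega})a_f$. Parseval's identity and $J=H^*(\operatorname{Im}M)H$ give
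$$N_{ef}=\frac1\pi\int_0^\pi|H_{ef}|^2\,d\omega,\qquad\sum_e\theta_e|H_{ef}|^2\le a_f^TJa_f .$$
Define
$$\Gamma_f=\frac1\pi\int_0^\pi\frac{a_f^TJa_f}{\theta_f}\,d\omega .$$
With flat weights all $\theta_e$ coincide, so $\sum_eN_{ef}\le\Gamma_f$. In general, apply the inequality $2|\xi_e\xi_f|\le\xi_e^2\theta_f/\theta_e+\xi_f^2\theta_e/\theta_f$ separately at each frequency. For every real vector $\xi$, this gives
$$\sum_{e,f}N_{ef}|\xi_e\xi_f|\le\sum_f\Gamma_f\,\xi_f^2 .$$
Both claims therefore follow once we show $\sigma_f^2\Gamma_f\le C\eta_0$.

Order the list $\mathcal K_f$ as $\kappa_1\le\dots\le\kappa_4$. Each entry has weight at least $1/K$, and $|re^{i\omega}-1+\eta\kappa|^2\le\eta^2(\kappa^2+w)$. Hence
$$\theta_f\ge\frac{r\sin\omega}{K\eta\,V(w)},\qquad\text{where } V(w)=\min_i\Big(\kappa_i+\frac w{\kappa_i}\Big).$$
Writing $\nu_f=a_f^T\nu a_f$, we get $\Gamma_f\le K\eta\int V\,d\nu_f$.

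By considering where $w$ lies among the numbers $\kappa_i^2$,
$$V(w)\le2\kappa_1+4\sum_{i=1}^3\kappa_{i+1}\frac w{\kappa_i\kappa_{i+1}+w}+\frac{2w}{\kappa_4}.$$
Apply (5) at $\lambda=0$, at $\lambda=\kappa_i\kappa_{i+1}$, and in the limit $\lambda\to\infty$:
$$\int V\,d\nu_f\le C\Big(\kappa_1R_f(0)+\sum_{i=1}^3\kappa_{i+1}R_f(\kappa_i\kappa_{i+1})+\frac1{\kappa_4}\sup_\lambda\lambda R_f(\lambda)\Big).$$
Lemma 3.2 bounds each of the five terms by $16/\sqrt{s_f}$. For the middle terms, every $\kappa\in\mathcal K_f$ is at most $\kappa_i$ or at least $\kappa_{i+1}$, so that $\min(1/\kappa,\ \kappa/(\kappa_i\kappa_{i+1}))\le1/\kappa_{i+1}$. By (3), $\sigma_f^2\Gamma_f\le CK\eta/q\le C\eta_0$. ∎

### B.3 Proofs of the convergence theorems

For a vector $X$ indexed by edges, $\sigma X$ denotes the entrywise product. By (6),
$$\|\mathbb Ex_t-x^*\|_Q\le6r^t\|x^*\|_Q .\tag{8}$$

**Proof of Theorem 4.1(a).** Given (8), it remains to bound the variance. Let $Z_e=\max_{t\le T}\mathbb E(a_e^Tx_t)^2$. The vector $x_t^e$ is a combination of $x_0,\dots,x_t$ whose coefficients have absolute sum at most $3$. So $\mathbb Eu_{e,t}^2\le9Z_e$ for $t\le T$. By (4) and (8),
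$$Z_e\le49\|x^*\|_Q^2+9\sum_fN_{ef}\sigma_f^2Z_f .$$
Multiply by $\sigma_e$ and apply Lemma B.2. For small $\eta_0$, this bounds $\|\sigma Z\|_2$ independently of $T$. Now (4) and (6) bound the variance uniformly in time. ∎

**Proof of Theorem 4.1(b).** Define
$$X_e=\sum_{t<T}r^{-2t}\,\mathbb E\big(a_e^T(x_t-x^*)\big)^2,\qquad U_e=\sum_{t<T}r^{-2t}\,\mathbb Eu_{e,t}^2 .$$
With $\beta=\eta\kappa$, Jensen's inequality gives
$$\mathbb E\big(a_e^T(m_t^\kappa-x^*)\big)^2\le(1-\beta)^t(a_e^Tx^*)^2+\sum_{s<t}\beta(1-\beta)^{t-1-s}\,\mathbb E\big(a_e^T(x_s-x^*)\big)^2 .$$
The same bound holds for $\bar x_t$ with $\beta=4\gamma$, because the coins of rounds $s,\dots,t-1$ are independent of $x_s$. In both cases $r^2-(1-\beta)\ge\beta/2$. Also,
$$x_t^e-\bar x_t=2(x_t-x^*)-\sum_\kappa W_e(\kappa)(m_t^\kappa-x^*)-(\bar x_t-x^*).$$
Summing the geometric series gives $U_e\le C\big(X_e+(a_e^Tx^*)^2/\gamma\big)$. Then (4) yields
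$$U_e\le CY_e+C\sum_fN_{ef}\sigma_f^2U_f,\qquad Y_e=\frac{(a_e^Tx^*)^2}\gamma+\sum_{t<T}r^{-2t}\big(a_e^T(\mathbb Ex_t-x^*)\big)^2,$$
with $C$ independent of $\eta_0$.

For small $\eta_0$, Lemma B.2 gives $\|\sigma U\|_2\le C\|\sigma Y\|_2$. By (8), $\sum_eY_e\le C(T+1/\gamma)\|x^*\|_Q^2$. By (3), $\sigma_e^2\le2n$. Therefore
$$\sum_e\sigma_e^2U_e\le\|\sigma\|_2\,\|\sigma U\|_2\le C\|\sigma\|_2\|\sigma\|_\infty\sum_eY_e\le Cn^2(T+1/\gamma)\|x^*\|_Q^2 .$$
By (6) and $R_e(0)\le1$, we have $\|h_ta_e\|_Q\le6r^t$. So (4) and (8) give
$$\mathbb E\|x_T-x^*\|_Q^2\le Cn^2(T+1/\gamma)\,r^{2T}\|x^*\|_Q^2 .$$
Finally, $(T+1/\gamma)r^{2T}\le\gamma^{-1}e^{-\gamma T}$. ∎

**Proof of Theorem 4.2.** Now let $X_e=\sum_{t<T}\mathbb E(a_e^Tx_t)^2$ and $U_e=\sum_{t<T}\mathbb Eu_{e,t}^2$. Young's convolution inequality gives $U_e\le9X_e$. By (4), (8) and the second claim of Lemma B.2,
$$\sum_eX_e\le49T\|x^*\|_Q^2+C\eta_0\sum_eU_e .$$
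For small $\eta_0$, it follows that $\sum_eU_e\le CT\|x^*\|_Q^2$.

The noise $n_s$ enters $\hat x_T$ through the matrix $-\frac1T\sum_{j\le T-1-s}h_j$. By orthogonality and (6),
$$\mathbb E\|\hat x_T-\mathbb E\hat x_T\|_Q^2\le\frac{49}{T^2}\sum_e\sigma_e^2R_e(0)\,U_e .$$
Lemma 3.2 and (3) give $\sigma_e^2R_e(0)\le32/(q\sqrt\mu)$, which yields the second term of the theorem. By (8), the bias is at most $6\|x^*\|_Q/(\gamma T)$, which yields the first. ∎

**Proof of Corollary 5.1.** Subtract $x_0$ from all registers. The iteration then takes place in the range of $L$. There it is Algorithm 1 for $Q=L$, with solution $x^*-x_0$, with the term $\mu x^\circ$ omitted, and with the snapshot fixed at the solution.

On this subspace, $\mu I\preceq Q\preceq3I$, and $\operatorname{Im}M\succ0$ still holds for $\operatorname{Im}z>0$. Lemma 3.2 holds up to a factor of two, since $(\lambda I+L)^{-1}\preceq2((\lambda+\mu)I+L)^{-1}$. Hence Lemmas B.1 and B.2 and the proof of Theorem 4.1(b) apply, with zero snapshot error. Converting to Euclidean norms costs a factor $2/\mu$. ∎

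## C Lower bounds for momentum (Section 4.2)

In this appendix, $\gamma$ is the rate assumed in Theorem 4.3. We put $r=1-\gamma$ and $U=\sqrt\mu/\gamma$.

### C.1 Necessary conditions

Write $f_{\rm out}^T(zI-F)^{-1}f_{\rm in}=P_1/P_0$ in lowest terms. Multiply both polynomials by a power of $z$, so that $P_0$ is monic of degree $k$ and $\deg P_1<k$. An eigenvalue $\lambda$ of $L$ has transfer function
$$H_\lambda(z)=\frac{P_1}{P_0+(\mu+\lambda)P_1}=\sum_{t\ge1}h_t(\lambda)z^{-t}.$$
Identity (4) holds with $h_t=h_t(L)$ and $u_{e,t}=a_e^Tx_t$. The hypothesis implies three conditions.

1. $P_0(1)=0$.
2. For each eigenvalue $\lambda$ of a cycle, all roots of $P_0+(\mu+\lambda)P_1$ lie in $|z|\le r$.
3. For a bridge $e$ of $\mathcal B_d$ with $d\ge2q$, we have $\sum_t(a_e^Th_ta_e)^2\le2q/d$.

The first two follow from $\sum_{s\le t}h_s(\lambda)=1/(\mu+\lambda)+O(r^t)$. For the third, take $b=Qa_e$ and let $X_t=\mathbb E(a_e^Tx_t)^2$. By (4),
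$$X_t\ge(a_e^T\mathbb Ex_t)^2+\sigma_e^2\sum_{s=1}^t(a_e^Th_sa_e)^2X_{t-s}.$$
The lower limit of $X_t$ is positive and finite, so $\sigma_e^2\sum_s(a_e^Th_sa_e)^2\le1$. Here $\sigma_e^2\ge d/(2q)$.

The rest of the proof uses only conditions 1–3. The eigenvalues of cycles are dense in $[0,2]$, so condition 2 extends to that whole interval. Consequently,
$$\Phi=\frac{P_0+\mu P_1}{P_0+(\mu+2)P_1}$$
is holomorphic on $\{|z|>r\}\cup\{\infty\}$ and omits $(-\infty,0]$ there. Its principal square root $\Psi$ has positive real part, and
$$\Psi(\infty)=1,\qquad\Psi(1)^2=\frac\mu{\mu+2},\qquad H_\lambda=\frac{1-\Psi^2}{\lambda+(2-\lambda)\Psi^2}.$$

For $r<z_1<z_2$, Harnack's inequality gives
$$\frac{\Psi(z_2)}{\Psi(z_1)}\le\frac{(z_2-r)(z_1+r)}{(z_1-r)(z_2+r)} .$$
Put $\psi(s)=\Psi(1+s)$. Then $\psi(s)/(s+\gamma)$ is nonincreasing, and hence so is $\psi(s)/s$. Taking also $z_1=1$ and $z_2\to\infty$, we obtain
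$$U\ge1/\sqrt2,\qquad\psi(s)\le2Us\quad\text{for }s\ge\gamma .\tag{9}$$

### C.2 Resonance with a dumbbell

**Lemma C.1.** *There is $c_0>0$ such that, if $0<\rho\le c_0/q$ and $\xi\ge\rho^2$, the set*
$$E=\{\omega\in[0,\pi]:\ \rho/2\le|\Psi(e^{i\omega})|\le\rho,\ \operatorname{Re}\Psi(e^{i\omega})\le\xi\}$$
*has measure at most $Cq\xi$.*

*Proof.* We first describe the spectrum of $\mathcal B_d$ for $d\ge3$. Let $\ell\in(0,1]$ solve $\ell(d+3-\ell)=4$. On one side, give the bridge endpoints the value $1-\ell/2$ and all other nodes the value $1$. Use the opposite values on the other side. This is an eigenvector of $L$ with eigenvalue $\lambda_d=\ell/d$.

For a bridge $e$, the squared projection of $a_e$ on this eigenvector is at least $1/(2d(d+1))\ge\lambda_d/8$. Deleting the bridges and using eigenvalue monotonicity for $D-A$ shows that all other nonzero eigenvalues of $L$ are at least $(d-1)/d\ge1/2$. The number $v_d=\sqrt{\lambda_d/(2-\lambda_d)}$ satisfies $2/v_d^2=d(d+3-\ell)-2$, so
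$$\frac{\sqrt2}{d+2}\le v_d\le\frac{\sqrt2}d .$$

When $|\Psi|^2\le1/8$, we have $|H_\lambda|\le4$ for $\lambda\ge1/2$. Since $a_e\perp\ker L$ and $\|a_e\|^2=2/d$, the matrix transfer function $H$ then satisfies
$$|a_e^THa_e|\ge\frac{v_d^2}{16\,|\Psi-iv_d|\,|\Psi+iv_d|}-\frac8d .\tag{10}$$

We may assume $\xi\le\rho$. Split $E$ into at most $2\rho/\xi$ parts, on each of which $|\Psi|\in[\rho',\rho'+\xi]$ for some $\rho'\in[\rho/2,\rho]$. For one such part, choose $d=\lceil\sqrt2/\rho'\rceil\ge2q$. Then $0\le\rho'-v_d\le3\rho^2\le3\xi$. Throughout the part, one of the factors $|\Psi\pm iv_d|$ is at most $5\xi$ and the other is at most $2\rho$.

For small $c_0$, (10) is therefore at least $c\rho/\xi$. By Parseval's identity and condition 3, the part has measure at most $C(\xi/\rho)^2q/d\le Cq\xi^2/\rho$. Summing over the parts proves the lemma. ∎

### C.3 Proof of Theorem 4.3

**The logarithmic bound.** Let $\Lambda=\log(1/\mu)$. By (9), it suffices to prove $U\ge c\Lambda/q$. We may assume that $\mu$ is small, $q\le\Lambda$ and $U\le\Lambda$.

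For $f\in\{\Psi,\Psi^{1/2},\Psi^{-1/2}\}$ and $0<s<1$, the Poisson formula gives
$$f(1+s)\ge\frac s{4\pi}\int_s^\pi\frac{\operatorname{Re}f(e^{i\omega})}{\omega^2}\,d\omega .\tag{11}$$
Taking $f=\Psi$ and $s=\gamma$ shows that $\int_\gamma^\pi\omega^{-2}\operatorname{Re}\Psi\,d\omega\le8\pi U$. The interval $[\sqrt{2\mu},\mu^{1/4}]$ lies above $\gamma$ and contains at least $c\Lambda$ nonoverlapping intervals $[s,2s]$. On one of them, $\operatorname{Re}\Psi$ has average at most $CUs/\Lambda$.

Fix this $s$. Since $|\Psi|^{\pm1/2}\le\sqrt2\operatorname{Re}\Psi^{\pm1/2}$, (11) also bounds the averages of $|\Psi|^{\pm1/2}$ on $[s,2s]$ by $C\psi(s)^{\pm1/2}$. By Markov's inequality, there is an absolute constant $C_1$ such that, on a set of measure at least $s/2$,
$$\operatorname{Re}\Psi\le\xi:=C_1Us/\Lambda,\qquad\psi(s)/C_1\le|\Psi|\le C_1\psi(s).$$

This set is covered by $O(1)$ sets of the form in Lemma C.1, each with $\rho\le2C_1Us$. For small $\mu$ they satisfy $\rho\le c_0/q$ and $\rho^2\le\xi$, because $U,q\le\Lambda$ and $s\le\mu^{1/4}$. Hence $s/2\le CqUs/\Lambda$, as required.

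**The bound for $k$ registers.** Factor
$$\Phi(1+s)=\prod_{i=1}^k\frac{s+A_i}{s+B_i}.$$
By condition 2, every $A_i$ and $B_i$ has real part at least $\gamma$ and modulus at most $2$. Define
$$\Pi(s)=\prod_{i=1}^k\frac{\max(s,|A_i|)}{\max(s,|B_i|)} .$$
Then $2^{-k}\le\psi(s)^2/\Pi(s)\le2^k$ for $s>0$. Also $\Pi(\gamma)=\mu/(\mu+2)$ and $\Pi(2)=1$.

Let $s^*\le2$ be the first point where $\Pi=1$. Cut $[\gamma,s^*]$ at the moduli $|A_i|,|B_i|$ into at most $2k+1$ pieces. On a piece $[a,a']$ we have $\Pi(s)=\beta s^j$ for some $\beta>0$, where
$$j=\#\{i:|A_i|\le a\}-\#\{i:|B_i|\le a\}.$$
We bound the growth factor $(a'/a)^j$ of $\Pi$ across the piece.

If $j\le1$, the factor is at most $a'/a$. If $j\ge3$, monotonicity of $\psi(s)/s$ gives $(a'/a)^j\le4^k(a'/a)^2$. Then $a'/a\le4^k$, and the factor is at most $C_k$.

There are at most $k-1$ pieces with $j=2$, since their counts $\#\{i:|A_i|\le a\}$ are distinct elements of $\{2,\dots,k\}$. We claim that each such piece satisfies
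$$a'/a\le C_kq^2U^2 .\tag{12}$$
Put $\theta=\sqrt{a/a'}$ and $\omega_0=\sqrt{aa'}\le2\theta$. Since $U\ge1/\sqrt2$, we may assume $\theta\le c/(kq)$ for a small constant $c$.

For $\omega\in[\omega_0,2\omega_0]$, the number $s=e^{i\omega}-1$ equals $i\omega(1+O(\theta))$. A factor $s+A_i$ equals $s(1+O(\theta))$ if $|A_i|\le a$, and $A_i(1+O(\theta))$ otherwise. The same holds for the $B_i$. Nonreal roots come in conjugate pairs, and real $A_i,B_i$ are positive. Therefore
$$\Phi(e^{i\omega})=-\beta\omega^2\big(1+O(k\theta)\big).$$

Let $\rho_0=\sqrt\beta\,\omega_0=\theta\sqrt{\Pi(a')}\le\theta$. Throughout $[\omega_0,2\omega_0]$, we have $\rho_0/2\le|\Psi|\le4\rho_0$ and $\operatorname{Re}\Psi\le\xi:=Ck\theta\rho_0$. Taking $C\ge16$ ensures $\xi\ge(4\rho_0)^2$. Three applications of Lemma C.1 give $\omega_0\le Cqk\theta\rho_0$, that is, $1/\theta\le Cqk\sqrt\beta$. By (9), $\beta=\Pi(a)/a^2\le2^{k+2}U^2$. This proves (12).

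Multiplying over all pieces gives
$$\frac{\mu+2}\mu\le C_k\,\frac{s^*}\gamma\,(q^2U^2)^{k-1}.$$
Substituting $U^2=\mu/\gamma^2$ yields $\gamma^{2k-1}\le C_kq^{2k-2}\mu^k$.

**A single hard graph.** Fix parameters that violate one of the bounds. The 4-cycle has eigenvalues $0$ and $2$, so the pairs $(P_0,P_1)$ satisfying conditions 1 and 2 for it form a compact set. Each further cycle imposes a closed condition. So does each dumbbell, because every $h_t(\lambda)$ is a polynomial in the coefficients of $P_0$ and $P_1$.

We have shown that these conditions have no common solution, so finitely many of them already have none. Take the disjoint union of the corresponding graphs, including the 4-cycle. A method with rate $\gamma$ on this union would have rate $\gamma$ on each component, which is impossible. ∎
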